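\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A note on the threshold for perfect balance in random minimax bin-packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Vil\`a and Pereira showed that the minimax bin-packing problem with bin size constraints is strongly NP-hard, and gave a heuristic that comes within one weight range of the average load. We determine, up to a polylogarithmic factor, how close the optimum of a random instance comes to that load. Let the number of sets $T\ge3$ be fixed, let the number of groups $B$ tend to infinity, and draw the weights independently and uniformly from $\{0,\dots,q-1\}$. If $B\log B\le q\le B^{T-1}/(\log B)^{C(T)}$, then with high probability there is a solution whose loads differ by at most one. If $q\ge B^{T-1}$, then with high probability the rounded average load cannot be attained. The proof shows existence and does not give an efficient algorithm.

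\section{Introduction}\label{s1}

Dividing a bank of questions into tests of equal difficulty leads to the minimax bin-packing problem with bin size constraints (MINIMAX\_BSC) \cite{VdL,Brusco}.

An instance consists of $T$ sets of $B$ weighted items. A solution forms $B$ groups, each with one item from every set. The load of a group is its total weight, and OPT is the least possible maximum load. If $W$ is the total weight of the instance, then $\mathrm{OPT}\ge W/B$. For integer weights we call a solution \emph{perfect} if every load is $\lfloor W/B\rfloor$ or $\lceil W/B\rceil$. When $B$ divides $W$, the existence of a perfect solution is known as complete mixability of the weight matrix \cite{Haus}, and for $T=3$ as numerical three-dimensional matching.

Brusco, K\"ohn and Steinley \cite{Brusco} solved large generated instances with $B=2$ to optimality and suspected that this case is polynomial. Vil\`a and Pereira \cite{Vila} proved it NP-hard, but also found that a greedy method comes close to $W/B$ on generated instances. Their worst-case results leave open how accurate this lower bound is on such instances, and at what precision of the weights it stops being attainable.

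For partitions of random numbers into two parts, these questions are answered in \cite{KKLO,BCP}. A fixed number of parts is studied by statistical mechanics in \cite{BME}. With many groups of bounded size, the problem instead asks for a perfect matching in the hypergraph of $T$-tuples that have the right load. When the edges are independent, this is Shamir's problem, solved in \cite{JKV} and again in \cite{FKNP}. Those proofs use independence, whereas here all $B^T$ potential edges are decided by only $TB$ numbers. The closest dependent results that we know concern zero-sum matchings in finite groups: \cite{EMM} treats whole groups, and \cite{MP} treats random subsets of density $|G|^{-c}$ for a small constant $c$.

In this note, we show that the first moment gives the true threshold up to a polylogarithmic factor, for every fixed $T\ge3$. Near the threshold an item lies in only polylogarithmically many usable tuples. We write a weighted number of solutions as a saddle-point integral that contains a random polynomial, and we show that this polynomial has no zeros in a disc. To do so, we multiply it by its rotations through roots of unity, which cancels all small connected configurations.

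Several devices are borrowed. The use of zero-free regions follows Barvinok \cite{Barvinok} and, for random inputs, Eldar and Mehraban \cite{EM}. The product over roots of unity is Graeffe's transform. A shift symmetry of the frequencies is also factored out in \cite{EMM}; ours is continuous, and we remove it by the Faddeev--Popov device from gauge theory. The compactness argument of Lemma 2 is of Brezis--Lieb type.

Section \ref{s2} states the results. Section \ref{s3} defines the weighted count, and section \ref{s4} turns it into an integral. Section \ref{s5} studies the polynomial, and section \ref{s6} evaluates the integral. Section \ref{s7} gives conclusions.

We use the following notation. The sets are $V_1,\dots,V_T$, their union is $V$, and item $v$ has weight $x_v$. We put $[q]=\{0,\dots,q-1\}$ and $L=\log B$. Implied constants depend only on $T$, and $B$ is large. ``With high probability'' means with probability tending to one as $B\to\infty$.

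\section{The threshold}\label{s2}

In this section, we state the two theorems and reduce them to one proposition.

\textbf{Theorem 1}. For every $T\ge3$ there is a constant $C$ with the following property. Let the weights be independent and uniform on $[q]$.
\begin{enumerate}
\item[(a)] If $B\log B\le q\le B^{T-1}/(\log B)^C$, then with high probability a perfect solution exists.
\item[(b)] If $q\ge B^{T-1}$, then with high probability $\mathrm{OPT}>\lceil W/B\rceil$.
\end{enumerate}

\textbf{Theorem 2}. Fix $T\ge3$, and let the weights be independent and uniform on $[0,1]$. With high probability,
\[
B^{1-T}\le \mathrm{OPT}-W/B\le B^{1-T}(\log B)^{O(1)}.
\]

\textbf{Proposition 1}. Let the weights be as in Theorem 1, with $B\le q\le B^{T-1}/L^C$. Let $\mu$ be an integer with $|\mu-T(q-1)/2|\le qB^{-1/3}$. The probability that $W=B\mu$ and no solution has all loads equal to $\mu$ is $O(B^{-T-1})$.

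\textbf{Proof of the theorems}. For 1(a), write $W=B\mu+\rho$ with $0\le\rho<B$. With high probability $\mu$ is in the range of Proposition 1 and no item of $V_1$ has weight zero. For each fixed $\rho$, subtracting one modulo $q$ from the first $\rho$ items of $V_1$ preserves the distribution. Apply Proposition 1 to the modified instance, with a union bound over the at most $B^T$ pairs $(\mu,\rho)$. Restoring the weights gives a perfect solution.

For 1(b), there are $(B!)^{T-1}$ solutions. At most $Tq4^B$ load vectors have a maximum equal to their average rounded up. A fixed solution has a given load vector with probability at most $q^{-B}$. The product of these three numbers is at most $B^{O(1)}(4e^{1-T})^B=o(1)$.

For the upper bound of Theorem 2, apply 1(a) to the weights $\lfloor qx_v\rfloor$, with $q$ as large as allowed. This gives $\mathrm{OPT}\le W/B+(T+1)/q$. For the lower bound, the loads of a fixed solution are independent and have densities at most one. The load vectors whose maximum exceeds their average by at most $\epsilon$ have volume at most $TB(B\epsilon)^{B-1}/(B-1)!$. For $\epsilon=B^{1-T}$, multiplying by $(B!)^{T-1}$ gives $B^{O(1)}e^{(2-T)B}=o(1)$. $\Box$

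The rest of the note proves Proposition 1. We take a large constant $\gamma=\gamma(T)$, on which no implied constant depends, and set
\[
Q=\lceil L^\gamma\rceil,\qquad \eta=Q^{-3/4},\qquad \lambda=Q^{-1/5},\qquad K=BQ^{-7/4}.
\]
We choose $C$ so that $q\le B^{T-1}Q^{-4T}$. Note that $B/Q^2\ll K\ll\eta^2B$.

\section{A weighted count of the solutions}\label{s3}

We first weight the tuples of load $\mu$ so that all item weights are used equally often.

Give $(s,s')$ the density $\frac12\max\{|s|,|s'|,|s-s'|\}$ on the hexagon where this maximum is at most one. For $0\le s\le1$, the integral of the maximum over $s'$ is $\frac{1-s^2}2+s^2+\frac{1-s^2}2=1$. By symmetry, $s$, $s'$ and $s'-s$ are uniform on $[-1,1]$. Let $S_1,\dots,S_{T-1}$ be the Markov chain whose consecutive pairs have this law. Put $X_1=S_1$, $X_t=S_t-S_{t-1}$ for $1<t<T$, and $X_T=-S_{T-1}$. The $X_t$ are uniform and sum to zero. Any $T-1$ of them have, relative to the uniform product measure, the density
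\[
\kappa(X)=\prod_{j=2}^{T-2}\one[|S_j|\le1]\ \prod_{j=1}^{T-2}2\max\{|S_j|,|X_{j+1}|,|S_{j+1}|\}.
\]
With $S_j=X_1+\dots+X_j$, we regard $\kappa$ as a function on $[-1,1]^T$.

This law is \emph{rigid}. If measurable functions $f_t$ of modulus one make $\prod_t f_t(X_t)$ almost surely constant, then $f_t(x)=c_te^{i\theta x}$ with a common $\theta$. If real functions make $\sum_t f_t(X_t)$ constant, then $f_t(x)=c_t+\theta x$. Indeed, the support is a convex polytope on which the density is positive almost everywhere. Near an interior point, varying two coordinates against a third gives Pexider's equation, whose measurable solutions have the stated form. These local solutions agree because the interior is connected and projects onto $(-1,1)$ in every coordinate.

Put $\xi(a)=(2a+1)/q-1$ for $a\in[q]$, and identify functions on $[q]$ with step functions on $[-1,1]$. We write $\langle f,g\rangle=\E fg$, without conjugation, $\|f\|^2=\E|f|^2$, and $e_\theta=e^{i\theta\xi}$. A tuple $u=(u_1,\dots,u_T)$ is viewed as one function on $T$ copies of $[q]$. Thus $\|u\|^2=\sum_t\|u_t\|^2$, and $u(x_v)$ means $u_t(x_v)$ for $v\in V_t$. For independent uniform $a_t\in[q]$, define
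\[
h(a)=q\,\one\Big[\sum_ta_t=\mu\Big]\,\kappa(\xi(a_1),\dots,\xi(a_T)),\qquad H(u)=\E\, h(a)\prod_tu_t(a_t).
\]
For $I\subseteq\{1,\dots,T\}$, put $h_I^u(a_I)=\E[h(a)\prod_{t\notin I}u_t(a_t)\mid a_I]$. Let $Z$ be the average, over all solutions, of the product of $h$ over the $B$ groups. If $Z\ne0$, some solution has all loads equal to $\mu$.

For proper subsets $I$ we have $h_I^1=O(1)$. By Schur's test, $h$ has operator norm $O(1)$ for every split of its variables into two nonempty blocks. In particular, $|H(u)|=O(\prod_t\|u_t\|)$. Comparing Riemann sums with integrals gives $h^1_{\{t\}}=1+O(B^{-1/3})$, and shows that the two-variable marginals converge in $L^2$ to those of $X$. Hence, for $\|u\|=O(1)$,
\begin{equation}\label{taylor}
H(1+u)=1+\sum_t\E u_t+\mathcal B(u)+o(\|u\|^2)+O(\|u\|^3+B^{-1/3}),
\end{equation}
where $\mathcal B(u)=\sum_{t<t'}\E\,u_t(X_t)u_{t'}(X_{t'})$. The form $\mathcal B$ has a bounded kernel, so it is compact. For real $u$, put
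\[
\mathcal Q(u)=\|u\|^2+2\mathcal B(u)=\E\Big(\sum_tu_t(X_t)\Big)^2 .
\]
By rigidity, the null space of $\mathcal Q$ is $\{(c_t+\theta x)_t:\sum_t c_t=0\}$. By compactness, $\mathcal Q$ is coercive on the orthogonal complement of this space.

Divide each copy of $[q]$ into $k_0$ intervals of nearly equal length, called \emph{classes}. The constant $k_0=k_0(T)$ is fixed in Lemma 2, and $|c|$ denotes the measure of class $c$. Divide each class into $Q$ nearly equal \emph{cells}. Let $P$ average a function over each cell, and let $P^\perp=1-P$.

\textbf{Lemma 1}. Let $I=\{t,t'\}$, and let $u$ be bounded and constant on classes. Then $f=h_I^u$ satisfies $\E_b|P^\perp f(a,b)|=O(1/Q)$ for every $a$, where $P^\perp$ acts on $a$.

\textbf{Proof}. Increase $a_t=a$ by one and decrease a third coordinate by one. The terms that define $f$ are thereby paired, and the factor $\kappa\prod u$ changes by $O(1/q)$. There are exceptions only when the third coordinate is at the end of a class, or when some $S_j$ with $2\le j\le T-2$ is within $O(1/q)$ of $\pm1$. For fixed $a_t$ these form a fraction $O(1/q)$ of the terms. Thus $\E_b|f(a+1,b)-f(a,b)|=O(1/q)$, and we sum over a cell. $\Box$

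We will also use Fourier expansion modulo $2Tq$. If $\kappa$ is replaced by $\prod_te_{\theta_t}$, then $H(u)$ becomes
\begin{equation}\label{fourier}
\frac1{2T}\sum_{k\bmod 2Tq}\epsilon_k\prod_t\langle u_t,e_{\theta_t+\pi k/2T}\rangle,\qquad|\epsilon_k|=1 .
\end{equation}
The $t$-th factor has supremum at most $\|u_t\|$ and $\ell^2$ norm $\sqrt{2T}\|u_t\|$.

The modulus $|H|$ is invariant under multiplication by elements of $\mathcal V=\{(c_te_\theta)_t:|c_t|=1,\ \theta\in\mathbb R\}$. The next lemma says that, once the mass of each class is prescribed, these are its only near-maximizers.

\textbf{Lemma 2}. There are $k_0$ and $c_1>0$ such that, if $\|u\one_c\|^2=|c|$ for every class $c$, then
\[
|H(u)|\le1-c_1\dist(u,\mathcal V)^2+B^{-1/4}.
\]
Moreover, $|\mathcal B(a)|\le\|a\|^2/10$ whenever $a$ has mean zero on every class.

\textbf{Proof}. The last statement holds for all large $k_0$ because $\mathcal B$ is compact.

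First suppose that $\epsilon=\dist(u,\mathcal V)$ is small. By symmetry we may assume that the nearest point is $1$. Write $u=1+a+ib$ with $a,b$ real. Then $b$ is orthogonal to $(\xi,\dots,\xi)$ and to the constants in each set. On every class the mean of $a$ is minus half the mean of $|u-1|^2$. So the class averages of $a$ have $L^1$ norm $O(\epsilon^2)$, and $|\mathcal B(a)|\le\|a\|^2/10+O(\epsilon^3)$. By \eqref{taylor},
\[
\Re H(u)=1-\tfrac12\|a\|^2+\mathcal B(a)-\tfrac12\mathcal Q(b)+o(\epsilon^2)+O(\epsilon^3+B^{-1/3}),
\]
and $\Im H(u)=O(\epsilon^2+B^{-1/3})$. This proves the lemma for $\epsilon\le\epsilon_0$, where $\epsilon_0$ does not depend on $k_0$.

It remains to show that $\dist(u,\mathcal V)\to0$ along any sequence with $B,k_0\to\infty$ and $\liminf|H(u)|\ge1$. By the inequalities of H\"older and Young, changing $\kappa$ changes the norm of $H$ by at most a constant times the $L^4$ norm of the change on the hyperplane. So $\kappa$ can be approximated by a fixed trigonometric polynomial, and \eqref{fourier} gives two facts.
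\begin{itemize}
\item Some Fourier coefficient of $u_1$ is bounded away from zero. After multiplying by some $e_\theta$ and passing to a subsequence, $u_t$ therefore converges weakly to $f_t$, with $f_1\ne0$.
\item With $d=u-f$, we have $H(u)=H(f)+H(d)+o(1)$. In a mixed term, the coefficients of $d$ tend to zero at bounded frequencies, while those of $f$ are small at large frequencies. In both cases two other factors are bounded in $\ell^2$.
\end{itemize}
As measures, $|u_t|^2$ tends to $1$, so $|d_t|^2$ tends to $\sigma_t^2=1-|f_t|^2$. For continuous positive functions $p_t$,
\[
\prod_t|d_t|\le\Big(\prod_tp_t\Big)\,\frac12\Big(\frac{|d_1|^2}{p_1^2}+\frac{|d_2|^2}{p_2^2}\Big)\prod_{t\ge3}\frac12\Big(1+\frac{|d_t|^2}{p_t^2}\Big).
\]
Each term on the right involves at most $T-1$ of the measures $|d_t|^2$. Eliminate a remaining coordinate by the linear constraint. We then integrate a bounded, piecewise continuous function against a product measure with an absolutely continuous weak limit, so we may pass to the limit. Letting $p_t$ approach $\sigma_t$ from above gives $\limsup|H(d)|\le\E\prod_t\sigma_t(X_t)$. Hence
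\[
1\le\Big|\E\prod_tf_t(X_t)\Big|+\E\prod_t\sigma_t(X_t).
\]
For $T\ge3$ we have $\prod_t|f_t|+\prod_t\sigma_t\le1$, with equality only if the $|f_t|$ are all zero or all one. So the values $|f_t(X_t)|$ lie in $\{0,1\}$ and agree almost surely. By rigidity they are constant, and $f_1\neq0$ makes them equal to one. Then $u\to f$ in norm and $\prod_t f_t(X_t)$ is constant. Rigidity finishes the proof. $\Box$

\section{Reduction to an integral}\label{s4}

In this section, we express $Z$ as an integral in $O(Q)$ variables, up to an error $e^{-\Omega(\eta^2B)}$.

Let $n_c$ be the number of items with weight in class $c$. Except with probability $e^{-\Omega(B^{1/3})}$, the number of items in every class and cell is within $B^{2/3}$ of its mean. There are only $B^{O(1)}$ vectors $(n_c)$, so we fix one such vector. Let $Y(y)$ be the part of the polynomial $H(y)^B$ that has degree $n_c$ in the values of $y$ on each class $c$.

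Let $y$ be a circular complex Gaussian function on the $T$ copies of $[q]$, with $\E|\langle y,f\rangle|^2=\|f\|^2/B$. Put $\Gamma=B^B/B!\le e^B$ and
\[
Z[\Phi](x)=\Gamma^T\,\E_y\Big[\Phi(y)\prod_{v\in V}y(x_v)\Big].
\]
By Wick's formula, $Z=Z[Y(\bar y)]$ whenever $x$ has class counts $n_c$. For a function $F(x)$ that is symmetric within each set, the same formula shows that $\E_xF(x)\prod_vy(x_v)$ has squared $L^2$ norm $\Gamma^{-T}\E|F|^2$. By duality,
\begin{equation}\label{dual}
\E_x|Z[\Phi]|^2\le e^{TB}\,\E_y|\Phi|^2 .
\end{equation}
We call $\Phi$ \emph{negligible} if the right side is $e^{-\Omega(\eta^2B)}$. In that case $|Z[\Phi]|\le e^{-\Omega(\eta^2B)}$, except with probability $e^{-\Omega(\eta^2B)}$.

Let $\mathcal K$ be the closed set of functions $y$ such that:
\begin{itemize}
\item $\|y\|\le B^T$;
\item $|\langle y,e_\theta\one_J\rangle|\le L/\sqrt B$ for every cell $J$ and every $\theta$;
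\item $|H(y)|\le B^{-1/3}$ whenever each $y_t$ is restricted to one class.
\end{itemize}
This set has probability $1-o(1)$. For the second condition use a net in $\theta$, and for the third note that the variance is $O(qB^{-T})$. Write $y=y^\circ+u$, where $y^\circ$ is a nearest point of $\mathcal K$. Gaussian isoperimetry \cite{Borell} gives
\begin{equation}\label{iso}
\Pr(\|u\|>t)\le e^{-Bt^2}.
\end{equation}
Let $\mathcal M$ consist of the functions $e^{i\phi}e_\theta$, where $\phi$ is real and constant on classes.

\textbf{Lemma 3}. We have $e^{TB}\E|Y|^2\le e^{o(\eta^2B)}$. For each constant $c_0>0$, the function $(1+\|y\|)\,Y\,\one[\dist(u,\mathcal M)\ge c_0\eta]$ is negligible.

\textbf{Proof}. The function $\kappa$ is a combination, with bounded total coefficient, of products of $O(1)$ indicators of intervals in the $a_t$ and their partial sums. So its Fourier coefficients modulo $2Tq$ have sum of moduli $L^{O(1)}$. Let $\rho$ be bounded and constant on classes, and expand $H(\rho y^\circ+\rho u)$. By \eqref{fourier}, a mixed term with at least two factors $u$ is at most $L^{O(1)}Q^TB^{-1/2}(1+\|u\|)^T$. A term with one factor $u$ is at most $L^{O(1)}\sqrt q\,(Q/\sqrt B)^{T-1}\|u\|$. The term without $u$ is $O(B^{-1/3})$. Thus
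\begin{equation}\label{noise}
H(\rho y)=H(\rho u)+o(\eta^2)(1+\|u\|)^T .
\end{equation}
For any positive $s$ that is constant on classes, Cauchy's estimate gives
\[
|Y(y)|^2\le\prod_cs_c^{n_c}\ \max_\phi|H(e^{i\phi}y/\sqrt s)|^{2B}.
\]
Take $s=1$ and use \eqref{iso}. For a large constant $t_0$, the region $\|u\|>t_0$ then contributes at most $e^{-2TB}$ to either expectation.

For $\|u\|\le t_0$, take $s_c=\max\{\epsilon,\|u\one_c\|^2/|c|\}$ with a small constant $\epsilon$. We claim that
\[
|Y(y)|^2\le\exp\big(B(\|u\|^2-T-\Omega(\dist(u,\mathcal M)^2)+o(\eta^2))\big).
\]
If some $s_c=\epsilon$, this holds because of the factor $\epsilon^{n_c}$. Otherwise apply \eqref{noise}, Lemma 2, and the inequality $\log s_c\le s_c-1-\Omega((s_c-1)^2)$. Finally, \eqref{iso} gives $\E[e^{B\|u\|^2};\|u\|\le t_0]=O(B)$. $\Box$

We next remove the parameter $\theta$. On each class write $Py=m_c(1+\delta)$, where $m_c$ is the mean of $y$ and $\delta$ has mean zero. Let $\chi(y)$ indicate the event
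\[
\sum_c(|m_c|-1)^2+\|\delta\|^2\le\eta^2 .
\]
Fix a class $c_*$. Let $\ell$ equal $P\xi$ minus its class mean on $c_*$, and zero elsewhere. Define $G(y)=\Im\langle\delta,\ell\rangle$ and $G'(y)=\frac d{d\theta}G(e_\theta y)|_{\theta=0}$. Put
\[
\Phi_0=\chi\sqrt{B/\pi}\;e^{-BG^2}G',\qquad\psi(y)=\int_{-\pi q/2}^{\pi q/2}\Phi_0(e_\theta y)\,d\theta .
\]
The function $\Phi_0$ is unchanged when $y$ is multiplied by a phase on each class. In particular, the integrand has period $\pi q$.

\textbf{Lemma 4}. The function $(1-\psi)Y(\bar y)$ is negligible.

\textbf{Proof}. We always have $|\psi|\le B^{O(1)}\|y\|$. By Lemma 3, it suffices to prove that $\psi=1+e^{-\Omega(\eta^2B)}O(1)$ when $\dist(u,\mathcal M)<c_0\eta$. By symmetry, assume that $\|u-1\|<c_0\eta$. The definition of $\mathcal K$ gives $P(e_\theta y)=Pe_\theta+O(c_0\eta)$ in norm, uniformly in $\theta$.

If $\chi(e_\theta y)=1$, the condition on the $m_c$ forces $\theta=o(1)$, and the condition on $\delta$ then forces $\theta=O(\eta)$. In this range
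\[
G(e_\theta y)=\theta\|\ell\|^2+O(\theta^2+c_0\eta),\qquad\|\ell\|^2=\Theta(1).
\]
Conversely, $\chi(e_\theta y)=1$ for $|\theta|\le c_2\eta$, where $c_2$ is a small constant. Take $c_0$ much smaller than $c_2$. The integral over $|\theta|\le c_2\eta$ is the integral of $\sqrt{B/\pi}\,e^{-BG^2}dG$ from a value $-\Omega(\eta)$ to a value $\Omega(\eta)$. Elsewhere on the support, $|G|=\Omega(\eta)$. $\Box$

If $W=B\mu$, the product $Y(\bar y)\prod_vy(x_v)$ is invariant under $y\mapsto e_\theta y$. Hence
\begin{equation}\label{gauge}
Z=\pi q\,Z[\Phi_0Y(\bar y)]+Z[(1-\psi)Y(\bar y)].
\end{equation}
We now integrate out $y^\perp=P^\perp y$ in the first term. By phase invariance we may take $m_c=\varrho_c>0$. Write $\delta=a+ib$ and $\bar\delta=a-ib$. Differentiation gives
\[
G'=\Re\langle Py,\alpha\rangle+\tfrac12\langle y^\perp,\alpha\rangle+\tfrac12\langle\bar y^\perp,\bar\alpha\rangle,\qquad
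\alpha=\frac{\xi}{\varrho_{c_*}}\Big(\ell-\frac{\langle\delta,\ell\rangle}{|c_*|}\one_{c_*}\Big).
\]
Note that $P^\perp\alpha=O(1/Q)$ pointwise.

Let $m=\lfloor\epsilon_1B\rfloor$, where the small constant $\epsilon_1$ is fixed in Lemma 5. Let $Y_j$ be the part of $Y$ of degree $j$ in $y^\perp$. In the three terms of $G'$ we discard the $Y_j$ with $j>m$, $j>m+1$ and $j>m-1$, respectively.

The discarded part is negligible. Indeed, weight the Gaussian measure by $(1+\|y^\perp\|)^2|Y_j|^2$. By homogeneity, its total mass is at most $B^{O(1)}\E|Y|^2$, and $B\|Py\|^2$ has a gamma law of shape $TB-j+O(Q)$. The event $\chi=1$ requires $\|Py\|^2\ge T-O(\eta)$, which for $j\ge m$ has probability $e^{-\Omega(B)}$. Lemma 3 now applies.

For the rest we use
\[
Y(\bar y)=\Gamma^{-1}\prod_c\varrho_c^{n_c}\int e^{-i\sum_cn_c\phi_c}\exp\big(BH(e^{i\phi}\bar y/\varrho)\big)\,d\phi ,
\]
with normalized measure on the torus of class phases. Adding constants of sum zero to the phases of the $T$ sets changes nothing. So we set $\phi_c=0$ on one class of each set $t\ge2$. Introduce two auxiliary variables $s,s'$ and put
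\[
u=e^{i\phi}\Big(1+\bar\delta+\frac{sP^\perp\alpha}\varrho\Big),\qquad
\nu=\frac{e^{i\phi}}{\varrho^2(1+\delta)},\qquad
\beta=\frac{s'P^\perp\bar\alpha}{\varrho(1+\delta)} .
\]

A \emph{piece} is a nonempty set $g$ of items from distinct sets, and its \emph{type} $I$ lists those sets. Its weight is $w_g=B^{1-|I|}f_I(x_g)$, where
\[
f_I(a_I)=\big((P^\perp)^{\otimes I}h_I^u\big)(a_I)\prod_{t\in I}\nu_t(a_t),
\]
with $\beta_t$ added when $I=\{t\}$. Since $\nu$ is constant on cells, \emph{$f_I$ has mean zero in each variable}. Define
\[
p(z)=\sum_Sz^{|S|}\prod_{g\in S}w_g=\sum_jp_jz^j,
\]
where $S$ ranges over families of disjoint pieces that contain at most $m$ items in total.

Expand the exponential in $\bar y^\perp$. Wick's formula pairs each factor $\bar y^\perp$ with the factor $y^\perp(x_v)$ of a different item, and these pairings are exactly the terms of $p(1)$. By Gaussian integration by parts, the two linear terms of $G'$ become derivatives in $s$ and $s'$. The three truncations above were chosen so that the same polynomial $p$ appears in all three terms. Thus, up to the discarded part,
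\begin{equation}\label{main}
Z[\Phi_0Y(\bar y)]=e^{O(QL)}\int e^{B\Psi(\zeta)}\Big(Jp+\frac{\partial_sp+\partial_{s'}p}{2B}\Big)\,d\zeta ,
\end{equation}
evaluated at $z=1$ and $s=s'=0$. Here $\zeta=(\varrho-1,a,b,\phi)$ runs over the real region $\chi=1$ times the phase torus. The prefactor is a positive constant, $J=\Re\langle Py,\alpha\rangle+\frac12\partial_sH(u)$, and
\begin{align*}
B\Psi={}&(T-1)B-B\|\varrho(1+\delta)\|^2+\sum_c(2n_c+2Q-1)\log\varrho_c+\sum_v\log(1+\delta(x_v))\\
&+BH(e^{i\phi}(1+\bar\delta))-i\sum_cn_c\phi_c-B\langle b,\ell\rangle^2 .
\end{align*}
The term $2Q-1$ is the Jacobian of the coordinates $(\varrho,\delta)$. All these expressions extend holomorphically to complex $\varrho,a,b,\phi$, with $\delta=a+ib$ and $\bar\delta=a-ib$. We give $\zeta$ the norm with square $\sum_c|\varrho_c-1|^2+\|a\|^2+\|b\|^2+\|\phi\|^2$.

\section{The polynomial has no zeros}\label{s5}

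In this section, the weights $x_v$ are again independent and uniform, with no conditioning. We show that $p$ is not too large, and then that it does not vanish.

The formula for $p$ makes sense for arbitrary $a,b$ that are constant on cells. Call the parameters \emph{admissible} if $|\varrho-1|,|a|,|b|,|\Im\phi|\le\lambda$ pointwise and $|s|,|s'|\le2$. Let $\mathcal Z$ be the set on which $(\varrho-1,a,b,\Im\phi)$ has norm at most $\eta$ and $|s|,|s'|\le1$. On $\mathcal Z$ the values of $a$ and $b$ are $O(\sqrt Q\eta)=o(\lambda)$.

Write $u=e^{i\phi}(1+u')$, and expand $h_I^u$ in $u'$. When $|I|=1$, Lemma 1 covers the terms of order zero and one, and Cauchy--Schwarz covers the others. This gives
\begin{equation}\label{single}
f_{\{t\}}=O(1/Q+\|u'\|^2).
\end{equation}
There are also fixed functions $M_I\ge|f_I|$, valid for all admissible parameters, of the following form.
\begin{itemize}
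\item If $|I|=1$, then $M_I=O(\lambda)$.
\item If $|I|=2$, then $M_I=O(1)$, and its mean in either variable is uniformly $O(\lambda)$. Apply Lemma 1 to each of the finitely many choices of class indicators, and add $O(\lambda)$ for $u'$.
\item If $2<|I|<T$, then $M_I=O(1)$.
\item If $|I|=T$, then $M_I$ is a constant times an average, over integers $k$, of $q\one[\sum_t a_t=k]$. Indeed, averaging $h$ over a cell in at least one variable gives $O(Q)\,\one[|\sum_t a_t-\mu|\le Tq/Q]$.
\end{itemize}

\textbf{Lemma 5}. If $\epsilon_1$ is small enough, then with probability at least $1-e^{-K/2}$ we have $\sum_j4^j|p_j|\le e^K$ throughout $\mathcal Z$.

\textbf{Proof}. Fix parameters within $1/B$ of $\mathcal Z$ in every coordinate. Let $g_1,\dots,g_T$ be independent standard complex Gaussian vectors in $L^2([q])$, and put
\[
\mathcal G=\sum_{I\neq\emptyset}B^{1-|I|/2}\Big\langle f_I,\bigotimes_{t\in I}g_t\Big\rangle .
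\]
Then $\E|p_j|^2\le\E|\mathcal G|^{2j}/j!^2$. To see this, split both polynomials according to the number $k_t$ of variables from each set. These parts are orthogonal on both sides, because the $f_I$ have mean zero. On each part, the left side has the factor $\prod_tB(B-1)\cdots(B-k_t+1)$, or zero if $\sum_t k_t>m$, where the right side has $\prod_tB^{k_t}$.

Lata{\l}a's inequality \cite{Latala} bounds the $L^{2j}$ norm of $\langle f_I,\bigotimes g_t\rangle$ by $O(1)\sum_{\mathcal P}j^{|\mathcal P|/2}\|f_I\|_{\mathcal P}$. The sum is over partitions of $I$, and $\|f_I\|_{\mathcal P}$ is the supremum of the pairing of $f_I$ with products of unit vectors, one for each block. The complex case follows by taking real and imaginary parts.

For one block, the norm is $O(1/Q)$ if $|I|=1$, by \eqref{single}. It is $O(1)$ if $1<|I|<T$, and $O(\sqrt q)$ if $|I|=T$. For several blocks, Schur's test gives $O(1)$, and $O(\lambda)$ if $|I|=2$. Hence, for $j\le m$,
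\[
\|\mathcal G\|_{2j}=O\big(\sqrt{jB}/Q+j\sqrt{\epsilon_1}\big).
\]
For small $\epsilon_1$ this yields $\E\sum_j4^j|p_j|\le e^{O(B/Q^2)}$. The mean-value inequality on polydiscs of radius $1/B$ bounds the expected supremum over $\mathcal Z$ by $B^{O(Q)}e^{O(B/Q^2)}$. Markov's inequality finishes the proof. $\Box$

Put $r=\lceil L\rceil$, $N_0=\lceil2rK\rceil$ and $\Delta=L^{2T+5}$. The next two lemmas bound sums of absolute values over hypergraphs of pieces.

A \emph{single link} is a piece $g$ with a label from $\{1,2\}\times\mathbb Z_r$. It has $k=|g|$ positions and mass $B^{1-k}M_I(x_g)$. It is \emph{short} if $k\le2$.

A \emph{double link} is obtained from two pieces of size at least two, each with a label from $\mathbb Z_r$, by erasing their items in one common set $V_t$. It retains the two types, the labels and $t$. It has $k=|I|+|I'|-2$ positions, and an item may occupy two of them. Its mass is $B^{1-k}\E[M_IM_{I'}]$, where both erased weights are replaced by the same uniform variable.

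Every mass is $O(B^{1-k})$, except when all the pieces involved have size $T$. In that case it is at most a constant times an average of $qB^{1-k}\one[\text{a signed sum of the weights takes a given value}]$.

For $v\in A\subseteq V$, a link through $v$ is \emph{cheap} at $(v,A)$ if it is short, repeats an item, or contains another item of $A$. Let $b(v,A)$ be the total mass of these links. Call $V'\subseteq V$ \emph{regular} if the links inside $V'$ satisfy two conditions:
\begin{enumerate}
\item[(R1)] the links through each item have total mass at most $\Delta$;
\item[(R2)] $\sum_{v\in A}b(v,A)\le\lambda\Delta|A|$ for all $A\subseteq V'$ with $|A|\le4TN_0$.
\end{enumerate}
This property depends only on the weights in $V'$, and it passes to subsets.

\textbf{Lemma 6}. With probability $1-O(B^{-T-1})$, the set $V$ is regular.

\textbf{Proof}. Fix $j\le2T$, a sequence of $j$ sets, signs and a target. Let $n$ count the sequences of distinct items from those sets whose signed sum is the target. Expose $l$ such sequences one at a time. Each either contains a new item, and then succeeds with probability at most $1/q$, or uses only earlier items. Therefore $\E n^l\le(B^j/q+(jl)^j)^l$. Take $l=\lceil3TL\rceil$ and $\Lambda=L^{2T+1}$. With the required probability, all these counts satisfy
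\begin{equation}\label{count}
qn\le\Lambda(B^j+q).
\end{equation}
We ignore labels, which cost a factor $O(r^2)$. By convexity we may treat each average of indicators as a single indicator, provided that the bounds hold for all targets.

Links of mass $O(B^{1-k})$ contribute $O(1)$ at each item. They contribute $O(1/B)$ if a second item is prescribed or an item is repeated. Short links contribute $O(\lambda)$ at each item, by Hoeffding's inequality and a union bound over its $q$ possible weights.

For the remaining links, \eqref{count} gives $O(\Lambda)$ at each item. Consider double links, for which $k=2T-2$. Those without repetition through two prescribed items have mass $O(\Lambda B^{3-2T}(B^{2T-4}+q))=O(\Lambda/B)$, since $T\ge3$. If the two halves share $i\ge1$ items, these cancel from the signed sum. By \eqref{count}, the mass of such links at any item is $O(\Lambda(B^{-i}+qB^{1-T}))=O(\Lambda\lambda^2)$.

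It remains to consider single links of size $T$ through two items of $A$. Fix a target and three distinct sets $V_t,V_{t'},V_{t''}$. Let $\mathsf A(v,v')$ be $qB^{1-T}$ times the number of tuples with that sum through $v\in V_t$ and $v'\in V_{t'}$. Condition on the weights outside $V_{t''}$, assuming \eqref{count} for them. Then $\mathsf A$ is a sum of $B$ independent nonnegative matrices, one for each item of $V_{t''}$. Each has row and column sums at most $2\Lambda\lambda^2$, and the entries of $\E\mathsf A$ are at most $1/B$. So the centered summands have norm at most $R=4\Lambda\lambda^2$, and their matrix variance is at most $\sigma^2=2\Lambda\lambda^2$. The matrix Bernstein inequality \cite{Tropp} states that
\[
\Pr(\|\mathsf A-\E\mathsf A\|\ge\tau)\le2B\exp\Big(-\frac{\tau^2/2}{\sigma^2+R\tau/3}\Big).
\]
For $\tau=\lambda\Lambda L$ this is at most $2Be^{-L^2}$, which permits a union bound over the targets. Thus $\sum_{v,v'\in A}\mathsf A(v,v')\le|A|^2/B+\lambda\Lambda L|A|$. Since $|A|=O(\lambda B)$, both conditions follow. $\Box$

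For a set $E$ of links, let $V(E)$ be its set of items. Its \emph{deficiency} is $\sum_{e\in E}(k_e-1)-|V(E)|$, and its mass is the product of the masses of its links.

\textbf{Lemma 7}. Let $V'$ be regular and $r\le N\le N_0$. Consider the sets $E$ of at most $2N$ links inside $V'$ that have at most $2N/r$ connected components and at most $2r$ links through each item. Those with deficiency at least $N/8T$, or with at least $N/8$ short links, have total mass at most $L^{O(N)}\lambda^{N/16T^2}$.

\textbf{Proof}. Consider a random procedure that keeps a list $A$ of discovered items. Its current item $v$ is the first unfinished item of the list. At each step it chooses uniformly among four moves, and aborts if the move is impossible:
\begin{enumerate}
\item Add a uniformly random item of $V$ to the list.
\item Choose a link inside $V'$ through $v$, and append its new items. The probability is proportional to the mass, multiplied by $1/\lambda$ if the link is cheap at $(v,A)$.
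\item Declare $v$ finished.
\item Stop and output the chosen links.
\end{enumerate}
Breadth-first search produces a given $E$ in $O(N)$ moves. Its moves of the first kind succeed with probability at least $(TB)^{-2N/r}=e^{-O(N)}$.

Let $v_1,\dots,v_n$ be the current items at its $n=|E|$ moves of the second kind. The $i$-th normalizing constant is at most $\Delta+b(v_i,V(E))/\lambda$. Each item occurs at most $2r$ times and $|V(E)|\le2Tn$. By (R2), these constants therefore have average at most $(1+4Tr)\Delta$, so their product is at most $L^{O(N)}$. If $j$ of the links were cheap when chosen, then $E$ is output with probability at least $L^{-O(N)}\lambda^{-j}$ times its mass.

A link that is not cheap brings $k_e-1$ new items, so the deficiency is at most $2Tj$. Short links are always cheap. In both cases of the lemma, $j\ge N/16T^2$. The output probabilities sum to at most one. $\Box$

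\textbf{Lemma 8}. With probability $1-O(B^{-T-1})$, the polynomial $p(z)$ has no zero in $|z|\le2$ for any complex parameters with $\|\zeta\|\le\eta$ and $|s|,|s'|\le1$. On this set $p(1)=e^f$, where $f$ is holomorphic and $|f|\le2K$.

\textbf{Proof}. Let $\omega=e^{2\pi i/r}$, and consider
\[
F(z)=\prod_{j\in\mathbb Z_r}p(\omega^jz)=\sum_NF_Nz^N .
\]
On the event of Lemma 5 we have $|F_N|\le e^{rK}4^{-N}$, and hence $\sum_{N>N_0}2^N|F_N|=o(1)$.

For $N\le N_0$, the truncation in $p$ plays no role. So $F_N$ is a sum over \emph{configurations} $\mathcal H$: sets of $N$ pieces with colours in $\mathbb Z_r$, in which pieces of equal colour are disjoint. The term of $\mathcal H$ is $\prod w_g$ times $\omega$ to the sum of the colours. Adding one to all colours in a connected component with $n$ pieces multiplies this term by $\omega^n$. Averaging over such changes, we may keep only the configurations in which every component has a multiple of $r$ pieces. In particular, $F_N=0$ for $0<N<r$, and a remaining configuration has at most $N/r$ components.

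Fix admissible parameters and $r\le N\le N_0$. We claim that
\begin{equation}\label{claim}
\E\big[|F_N|;\ V\text{ regular}\big]\le L^{-N}.
\end{equation}
View a configuration as a set of single links. Those with deficiency at least $N/4$, or with at least $N/8$ short links, are covered by Lemma 7. In any other configuration, the number of items that lie in exactly one piece is at least
\[
2|V(\mathcal H)|-\sum_g|g|\ \ge\ \sum_g(|g|-2)-\frac N2\ \ge\ \frac N4 .
\]
Let $t$ be the first index for which $V_t$ contains at least $N/4T$ of these items, and let $D(\mathcal H)$ be the set of those in $V_t$. Their pieces have size at least two, since no component consists of a single piece. We bound the sum $\Sigma$ over the configurations with a given $t$.

Let $U$ be a uniformly random subset of $V_t$. Let $\Sigma_U$ be the sum over the configurations with $V(\mathcal H)\cap U=D(\mathcal H)$, each multiplied by $2^{|V(\mathcal H)\cap V_t|}\le2^N$. Then $\Sigma=\E_U\Sigma_U$. Fix $U$ and the weights outside $U$, and suppose that $V\setminus U$ is regular.

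Expand $\E|\Sigma_U|^2$ over the weights in $U$. Every $f_I$ has mean zero in each variable, so a pair $(\mathcal H,\mathcal H')$ contributes zero unless $D(\mathcal H)=D(\mathcal H')$. If this common set has $j$ items, replace the two pieces through each of them by a double link. Regard the other pieces as single links, labelled by their side and colour. This gives a set $E$ of links inside $V\setminus U$. The pair contributes at most $4^NB^{-j}$ times the mass of $E$, and at most $B^j$ pairs give the same $E$.

The set $E$ has at most $2N/r$ components and at most $2r$ links through each item. Let $n=\sum(|g|-1)$, summed over the pieces of both configurations. Then $\sum_e(k_e-1)=n-j$, while $|V(E)|\le n+2N/r-2j$. So the deficiency is at least $j-2N/r\ge N/8T$, and Lemma 7 gives
\[
\E|\Sigma_U|^2\le L^{O(N)}\lambda^{N/16T^2}.
\]
Regularity of $V$ implies that of $V\setminus U$. Cauchy--Schwarz and averaging over $U$ prove \eqref{claim}, once $\gamma$ is large enough.

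To make the bound uniform, use the polydisc of radius $\lambda$ in the class and cell values of $\zeta$, and of radius $2$ in $s,s'$. A holomorphic function on a polydisc with radii $R_i$ satisfies
\[
|F_N(\mathbf z)|\le\prod_i\big(1-|z_i/R_i|^2\big)^{-1}\cdot\big(\text{mean of }|F_N|\text{ on the boundary torus}\big).
\]
For $\|\zeta\|\le\eta$ and $|s|,|s'|\le1$ the product is $O(1)$, because $Q\eta^2/\lambda^2=o(1)$. By \eqref{claim} and Markov's inequality, the probability that $V$ is regular and some $|F_N|$ with $r\le N\le N_0$ exceeds $4^{-N}$ on this set is $O((4/L)^r)=O(B^{-T-1})$.

Outside the exceptional events, $|F(z)-1|=o(1)$ for $|z|\le2$. So $p$ has no zero there. Since $p(0)=1$ and $|p|\le e^K$, the Borel--Carath\'eodory inequality gives $|\log p(1)|\le2K$. $\Box$

\section{Evaluation of the integral}\label{s6}

We now show that the integral in \eqref{main} is much larger than the errors of section \ref{s4}. Assume that the class and cell counts are as in that section, and that the events of Lemmas 5 and 8 hold.

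First we expand $\Psi$ at $\zeta=0$. Recall that $a$ and $b$ have mean zero on each class. By \eqref{taylor}, the constant and linear terms are $O(B^{-1/4})$. For real $\zeta$, the real part of the quadratic term is, up to $o(\|\zeta\|^2)$,
\begin{equation}\label{hess}
-2\sum_c|c|(\varrho_c-1)^2-\tfrac32\|a\|^2+\mathcal B(a)-\tfrac12\mathcal Q(\phi-b)-\langle b,\ell\rangle^2 .
\end{equation}
This is $-\Omega(\|\zeta\|^2)$. Indeed, Lemma 2 controls $\mathcal B(a)$, and $\|\phi-b\|^2=\|\phi\|^2+\|b\|^2$. On the null space of $\mathcal Q$, the last term controls the common slope, and the phases that we set to zero control the constants.

The remainder in the expansion is $O((\lambda+\|\zeta\|)\|\zeta\|^2)$. Hence, for real $\zeta$ in the domain and within a small constant distance of zero,
\[
\Re\Psi\le-\Omega(\|\zeta\|^2)+O(B^{-1/4}).
\]
If instead $\phi$ is at least a constant distance from zero on the torus, then
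\[
\Re\Psi=\E\cos\sum_t\phi_t(X_t)-1+o(1)=-\Omega(1),
\]
by rigidity. Lemma 5 and Cauchy's estimate bound the bracket in \eqref{main} by $O(e^K)$. So for any constant $c_3>0$, the region $\|\zeta\|\ge c_3\eta$ contributes $e^{-\Omega(\eta^2B)}$.

On the complex ball $\|\zeta\|\le\eta$, Lemma 8 lets us write the integrand as $\tilde Je^{B\tilde\Psi}$, where
\[
\tilde\Psi=\Psi+\frac fB=-\tfrac12\langle\zeta,A\zeta\rangle+o(\eta^2),\qquad
\tilde J=J+\frac{\partial_sf+\partial_{s'}f}{2B}=\|\ell\|^2+o(1).
\]
Here $A$ is complex symmetric and bounded, and its real part is uniformly positive definite by \eqref{hess}. On the ball of half the radius, Cauchy's estimates show that the error in $\tilde\Psi$ has gradient $o(\eta)$ and Hessian $o(1)$. They also bound the third derivative by $O(1/\eta)$. These bounds do not depend on the dimension. The contraction principle gives a critical point $\zeta_*=o(\eta)$, and $\tilde\Psi(\zeta_*)=o(\eta^2)$.

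A real linear change of variables with bounded distortion turns the negative Hessian at $\zeta_*$ into $\sum_j(1+i\tau_j)\zeta_j^2$, with $\tau_j=O(1)$. Deform the real ball $\|\zeta\|\le c_3\eta$ by translating it to $\zeta_*$ and continuously rotating coordinate $j$ through the angle $-\frac12\arctan\tau_j$. For small $c_3$ the deformation stays in the ball of radius $\eta/2$, and $\Re\tilde\Psi\le-\Omega(\eta^2)$ along its boundary. By Stokes' theorem the integral changes by $e^{-\Omega(\eta^2B)}$.

On the new contour,
\[
\tilde\Psi=\tilde\Psi(\zeta_*)-\tfrac12\sum_j|1+i\tau_j|\zeta_j^2+O(\|\zeta\|^3/\eta),
\]
and $\Re\tilde\Psi\le\Re\tilde\Psi(\zeta_*)-\Omega(\|\zeta\|^2)$ throughout. For $\|\zeta\|\le B^{-2/5}$, the integrand is a constant times a positive Gaussian times $1+o(1)$. The rest of the contour has relative size $e^{O(Q)-\Omega(B^{1/5})}$. Therefore the integral has modulus at least $e^{-o(\eta^2B)}$.

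By \eqref{gauge} and \eqref{main}, if $W=B\mu$ then
\[
|Z|\ge e^{-o(\eta^2B)}-e^{-\Omega(\eta^2B)}>0,
\]
outside events of total probability $O(B^{-T-1})$. This proves Proposition 1. $\Box$

\section{Conclusions}\label{s7}

For a fixed number $T\ge3$ of sets and independent uniform weights, we have located the precision at which the average load stops being attainable: it is $B^{T-1}$, up to a polylogarithmic factor. For weights uniform on $[0,1]$, the optimum exceeds $W/B$ by $B^{1-T+o(1)}$. On large instances of this kind, the gap between a heuristic and the trivial lower bound is therefore an accurate measure of the error of the heuristic, down to that scale.

We have not determined the correct power of $\log B$, and we have not treated $T$ growing with $B$. The proof also does not construct the solutions. Whether they can be found in polynomial time near the threshold, for every fixed $T$, is not settled here.

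\end{document}
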